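# How robust is NIP-BIC? Sharp thresholds for the equivalent sample size

Claude

*Autonomous unpublished manuscript*

## Abstract

NIP-BIC was proposed as a Bayesian network score that is insensitive to the equivalent sample size (ESS) α. This paper determines how far that property extends. When cell probabilities are bounded below, the ESS changes a decision of NIP-BIC with probability $O(n^{-1/2})$, against a worst case of order at least $(\log n)^{-1/2}$ for BDeu. For skewed distributions, however, the pseudo-counts create dependence. A sharp inequality for this effect shows that NIP-BIC rejects every arc with no empirical support if and only if α ≤ 2. In that range, it avoids extra arcs for all distributions on up to $n^{1/(4+\alpha)-o(1)}$ variables, and the exponent is optimal. The inequality also yields a corrected score that is consistent for every ESS of order $o(n)$.

## 1 Introduction

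The BDeu score (Buntine, 1991; Heckerman *et al.*, 1995) has one free parameter, the ESS, and the learned structure depends strongly on it (Steck and Jaakkola, 2002; Silander *et al.*, 2007).

Kayaalp and Cooper (2002) gave examples in which BDeu joins two independent variables with skewed distributions. Steck (2008) related such arcs to a measure of skewness.

Ueno (2011) attributed the sensitivity to the prior term of BDeu and to a penalty that depends on skewness. He removed both and obtained NIP-BIC, which is the Bayesian information criterion (BIC) evaluated on the data together with α uniformly spread pseudo-observations. The pseudo-counts were retained as a guard against overfitting. The evidence for robustness came from simulations on small networks.

Suzuki (2017) showed that BDeu, for every ESS, can prefer a larger parent set that fits the data no better. Scores without this defect are called regular. Silander *et al.* (2018) introduced a regular score with no hyperparameter.

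These studies leave open what the remaining pseudo-counts do. Can they create arcs by themselves, and how large may the ESS be before they do? This paper gives the following answers.

1. A sharp bound holds for the increase in conditional mutual information caused by pseudo-counts (Theorem 1). It implies that NIP-BIC is regular exactly when α ≤ 2.
2. For α ≤ 2, the worst-case probability of joining two independent binary variables is $n^{-2/(4+\alpha)+o(1)}$. For α > 2 it tends to one. Theorem 2 gives the corresponding formula for larger tables.
3. For α ≤ 2, the threshold on the number of variables that can be handled without extra arcs is $n^{1/(4+\alpha)}$ (Theorem 3). It is $n^{1/4}$ for BIC and $n^{1/5}$ at the recommended value α = 1.
4. When skewness is bounded, NIP-BIC is much less sensitive than BDeu, as Ueno reported (Theorem 4).

Finally, one charge per arc cancels the harmful effect for every ESS and preserves likelihood equivalence (Theorem 5).

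## 2 Learning Bayesian networks

Let $x_1,\dots,x_N$ be discrete variables, where $x_i$ has $r_i\ge2$ states. In a structure $g$, the parent set $\Pi_i$ has $q_i$ instances. The data are $n$ independent records from a distribution $p$, and $n_{ijk}$ counts those with $\Pi_i=j$ and $x_i=k$. Put $\alpha_{ijk}=\alpha/(r_iq_i)$, and let $n_{ij}$ and $\alpha_{ij}$ be the sums over $k$. NIP-BIC is

$$S_\alpha(g)=\sum_{i,j,k}(\alpha_{ijk}+n_{ijk})\log\frac{\alpha_{ijk}+n_{ijk}}{\alpha_{ij}+n_{ij}}-\frac12k(g)\log(\alpha+n),\tag{1}$$

where $k(g)=\sum_iq_i(r_i-1)$. The case α = 0 is BIC. Logarithms are natural.

Consider adding an arc $x_{i'}\to x_i$. Write $r=r_i$ and $s=r_{i'}$, and let $q$ be the number of instances of the other parents. Put

$$d=q(r-1)(s-1),\qquad a=\frac{\alpha}{qrs}.$$

Let $T_{jkl}$ count the records with the other parents in instance $j$, $x_i=k$ and $x_{i'}=l$. We call $j$ a stratum, $k$ a row and $l$ a column. A cell $c=(j,k,l)$ is *inner* if $k,l\ge2$, and *outer* otherwise. There are $d$ inner cells.

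For any nonnegative real table, let $E_{jkl}=T_{jk\cdot}T_{j\cdot l}/T_{j\cdot\cdot}$, where dots denote sums and $E=0$ in an empty stratum. Define

$$G(T)=\sum_cT_c\log\frac{T_c}{E_c}=\sum_c\kappa(T_c,E_c),\qquad \kappa(u,v)=u\log\frac uv-u+v.\tag{2}$$

Thus $G(T)$ is $n$ times the empirical conditional mutual information. Adding the arc changes (1) by

$$\Delta_\alpha=G(T+a)-\frac d2\log(\alpha+n),\tag{3}$$

where $T+a$ has $a$ added to every cell. The arc is *accepted* if $\Delta_\alpha\ge0$. It is *extra* if $x_i$ and $x_{i'}$ are independent under $p$ given the other parents. Every arc of an optimal structure is accepted, since otherwise deleting it would raise the score.

Two elementary facts will be used repeatedly. From $\log x\le x-1$,

$$(\sqrt u-\sqrt v)^2\le\kappa(u,v)\le(u-v)^2/v.\tag{4}$$

Differentiating (2) gives

$$\frac{d}{dt}G(T+t)=\sum_c\log\frac{T_c+t}{E_c(T+t)}.\tag{5}$$

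## 3 Previous works

Suzuki (2017) calls a score *regular* if it never strictly prefers a larger parent set with the same empirical conditional entropy. Equivalently, adding an arc with $G(T)=0$ never raises the score. He proved that BDeu joins two constant columns for every α > 0 and $n\ge2$, whereas the marginal likelihood with Jeffreys' prior is regular. Constant columns will be extremal for NIP-BIC too.

That a mixture of two independent tables can be dependent goes back to Yule (1903). Fernandes and Gloor (2010) reported that estimates of mutual information depend strongly on the prior. Theorem 1 determines the largest possible increase under uniform pseudo-counts.

Agrawal (2020, Theorem I.3) proved that the empirical distribution $\hat p$ of $n$ samples on $K$ cells satisfies

$$\mathbb E\exp\{\lambda n\,\mathrm{KL}(\hat p\|p)\}\le(1-\lambda)^{-(K-1)}\qquad(0\le\lambda<1).$$

For an extra arc, $G(T)\le n\,\mathrm{KL}(\hat p\|p)$, because $E/n$ maximizes the likelihood under conditional independence. Take $\lambda=1-1/\log n$ and note that $K=qrs\le4d$. Markov's inequality then gives, for every extra arc, $n\ge3$ and real $x$,

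$$\Pr\{G(T)\ge x\log n\}\le(\log n)^{4d}e^{x}n^{-x}.\tag{6}$$

Chickering (2002) proved that if the model of $g'$ is included in that of $g$, then a sequence of covered arc reversals and arc additions leads from $g'$ to $g$. For equivalent structures, only reversals occur. A structure is *inclusion optimal* if it can represent $p$ and no strictly included structure can (Chickering and Meek, 2002). If $p$ is faithful to $g^*$, these are the structures equivalent to $g^*$.

## 4 Analysis of NIP-BIC

This section first analyzes the log-posterior term, which is the first term in (1). It then treats single arcs and whole networks, and ends with a comparison with BDeu.

### 4.1 Analysis of log-posterior term

Let $f(x)=x\log x$. For $a>0$, define

$$h_a(x)=f(x+a)-f(x)-f(a),\qquad \Phi=h_a-h_{ra}-h_{sa}+h_{rsa}.$$

**Theorem 1.** *For α > 0 and every nonnegative table with total $n$,*

$$G(T+a)-G(T)\le\sum_j\Phi(T_{j\cdot\cdot})\le B(r,s),\tag{7}$$

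*where*

$$B(r,s)=\alpha\Big(1-\frac1r\Big)\Big(1-\frac1s\Big)\log\Big(1+\frac{rs\,n}{(r+s)\alpha}\Big).\tag{8}$$

*The first inequality is an equality exactly when each stratum has at most one nonzero cell. Moreover, $\Phi(x)=(r-1)(s-1)a\log x+O(1)$ as $x\to\infty$.*

*Proof.* For the first inequality, it suffices to treat one stratum, with total $u$. A constant table has $G=0$, so

$$G(T+a)-G(T)=\sum_{k,l}h_a(T_{kl})-\sum_kh_{sa}(T_{k\cdot})-\sum_lh_{ra}(T_{\cdot l})+h_{rsa}(u).$$

We claim that $F(v)=\sum_kh_a(v_k)-h_a(\sum_kv_k)$ is concave on $[0,\infty)^r$. Indeed, $h_a''=-1/w$, where $w(x)=x(x+a)/a$ is superadditive. For positive $v$ and real $z$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_kz_k\Big)^2\le\sum_kw(v_k)\sum_k\frac{z_k^2}{w(v_k)}\le w\Big(\sum_kv_k\Big)\sum_k\frac{z_k^2}{w(v_k)}.$$

Hence the Hessian of $F$ is negative semidefinite. Continuity extends concavity to the boundary.

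Apply Jensen's inequality to the $s$ columns, and use $s\,h_a(x/s)=h_{sa}(x)$. This yields

$$\sum_{k,l}h_a(T_{kl})-\sum_lh_a(T_{\cdot l})\le\sum_kh_{sa}(T_{k\cdot})-h_{sa}(u).$$

Consequently,

$$G(T+a)-G(T)\le h_{rsa}(u)-h_{sa}(u)-\sum_l(h_{ra}-h_a)(T_{\cdot l}).$$

The function $h_{ra}-h_a$ is strictly concave and vanishes at zero, so it is strictly subadditive. The right side is therefore at most $\Phi(u)$, with equality only if at most one column is nonzero. By symmetry, equality also requires at most one nonzero row. A table with one nonzero cell attains $\Phi(u)$.

For the remaining assertions, compute

$$\Phi'(x)=\log\Big(1+\frac{(r-1)(s-1)ax}{(x+ra)(x+sa)}\Big)\le\frac{(r-1)(s-1)a}{x+(r+s)a}.$$

Integration and Jensen's inequality over the strata give

$$\sum_j\Phi(T_{j\cdot\cdot})\le da\log\Big(1+\frac{n}{(r+s)qa}\Big)=B(r,s).$$

Finally, $\Phi'(x)=(r-1)(s-1)a/x+O(x^{-2})$. □

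The bound $B$ does not depend on the other parents, which Section 5 will exploit. Also, $(r+s)q\ge4$, and $a\log(1+n/(4a))$ increases with $a$. Therefore

$$B\le da\log\Big(1+\frac n{4a}\Big)\le\frac d2\log\Big(1+\frac n2\Big)\qquad\text{when }a\le\tfrac12.\tag{9}$$

**Corollary 1.** *Fix $q,r,s$ and α > 0. NIP-BIC rejects the arc for all tables with $n\ge2$ and $G(T)=0$ if and only if $a\le1/2$. It is regular for all networks and all $n\ge2$ if and only if α ≤ 2.*

*Proof.* If $a\le1/2$, then (3), (7) and (9) give $\Delta_\alpha<0$. If $a>1/2$, put $n/q$ records in one cell of each stratum. Then $G(T)=0$, but $\Delta_\alpha=d(a-\frac12)\log n+O(1)\to\infty$. The largest possible value of $a$ is α/4. □

Thus Jeffreys' value 1/2 is the largest safe pseudo-count per cell. The next lemma identifies the cells that produce the increase.

**Lemma 1.** *Fix $q,r,s,a$, and put $\mu_{jkl}=(T_{jk\cdot}+1)(T_{j\cdot l}+1)/(T_{j\cdot\cdot}+1)$. Uniformly over all tables,*

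$$G(T+a)-G(T)=a\sum_c\log\frac{T_c+1}{\mu_c}+O(1).\tag{10}$$

*If $G(T)=O(\log n)$, then*

$$G(T+a)-G(T)=a\sum_c\log\Big(1+\frac1{\mu_c}\Big)+O(\log\log n).\tag{11}$$

*Proof.* For fixed $y>0$, the ratio $(x+yt)/(x+1)$ lies between 1 and $yt$. Hence $\int_0^a\log(x+yt)\,dt=a\log(x+1)+O(1)$, uniformly in $x\ge0$. Integrating (5) proves (10).

If $G(T)=O(\log n)$, then (4) gives $|\sqrt{T_c}-\sqrt{E_c}|=O(\sqrt{\log n})$. Thus $\log(T_c+1)=\log(E_c+1)+O(\log\log n)$. Row and column sums are at most the stratum total, so direct subtraction gives $0\le\mu_c-E_c\le1$. This proves (11). □

Near the decision threshold, the pseudo-counts can therefore lower the evidence for an arc by at most $O(\log\log n)$. They can raise it by a multiple of $\log n$, through cells whose expected counts are far below one. A dependence on skewness survives inside the log-posterior term.

### 4.2 Analysis of extra arcs

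Fix $q,r,s$ and α ≥ 0. Let $P_n$ be the supremum of the acceptance probability over all distributions for which the arc is extra. By continuity, restricting to strictly positive distributions does not change $P_n$.

**Theorem 2.** *If $a>1/2$, then $P_n\to1$. If $a\le1/2$, put*

$$D=d\Big(\frac12-a\Big),\qquad b=a(\min\{r,s\}-1),\qquad m=\lfloor D\rfloor+1,\qquad\beta=\frac{m(D+b)}{m+b}.$$

*When $D$ is not a positive integer, $P_n=n^{-\beta+o(1)}$. In the remaining cases, $n^{-\beta-o(1)}\le P_n\le n^{-D+o(1)}$. In particular, for two binary variables with no other parents,*

$$P_n=n^{-2/(4+\alpha)+o(1)}\qquad(0\le\alpha\le2).$$

*Proof.* For $a>1/2$, take equiprobable strata and make both variables constant. Theorem 1 gives $\Delta_\alpha\to\infty$ in probability. Assume from now on that $a\le1/2$.

*Lower bound.* By symmetry, assume $r\ge s$. Fix $t$ with $\beta/m<t<1$, which is possible because $D<m$. Make the strata equiprobable. In stratum 1, let $x_i=2$ with probability $n^{-t}$ and, independently, $x_{i'}=2$ with probability $1/n$. In all other cases the variables take state 1.

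The event $\{T_{122}=m,\ T_{112}=0\}$ has probability

$$\binom nm\Big(\frac{n^{-1-t}}q\Big)^m\Big(1-\frac1{qn}\Big)^{n-m}\asymp n^{-mt}.$$

Given this event, with probability tending to one, every stratum has size of order $n$ and $T_{121}\asymp n^{1-t}$. Then $E_{122}\asymp n^{-t}$, so (2) gives $G(T)\ge mt\log n-O(1)$.

In the sum in (10), each outer cell contributes $O(1)$. The $s-1$ inner cells in row 2 of stratum 1 each contribute $t\log n+O(1)$. The other inner cells each contribute $\log n+O(1)$. Therefore

$$\Delta_\alpha\ge\{mt-D-b(1-t)\}\log n-O(1)=(m+b)\Big(t-\frac\beta m\Big)\log n-O(1).$$

The arc is accepted for large $n$. Letting $t\downarrow\beta/m$ proves $P_n\ge n^{-\beta-o(1)}$.

*Upper bound.* By (3) and (7), acceptance requires $G(T)\ge D\log n-O(1)$. Thus (6) gives $P_n\le n^{-D+o(1)}$. This settles $a=0$, where β = D, and the cases where $D$ is a positive integer.

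In the other cases, by (6), it suffices to show that every sequence of accepted integer tables with $n\to\infty$ has $\liminf G(T)/\log n\ge\beta$. Suppose instead that $G(T)/\log n\to\gamma<\beta$.

Relabel within each stratum so that the first row and first column have the largest sums. This changes neither $G(T)$ nor $G(T+a)$. Pass to a subsequence on which

$$\log_n(T_{j\cdot\cdot}+1)\to\omega_j,\qquad\log_n(T_{jk\cdot}+1)\to\xi_{jk},\qquad\log_n(T_{j\cdot l}+1)\to\eta_{jl}.$$

These limits lie in $[0,1]$, and $\xi_{j1}=\eta_{j1}=\omega_j$. Put

$$t_{jkl}=\max\{0,\omega_j-\xi_{jk}-\eta_{jl}\},\qquad\delta=a\sum_{c\text{ inner}}(1-t_c).$$

We have $\log_n(1+1/\mu_c)\to t_c$, and $t_c=0$ on outer cells. Acceptance and (11) imply

$$\gamma\ge D+\delta.\tag{12}$$

Since $\gamma<\beta\le D+b$, it follows that $\delta<b$.

Next, $1-t_{jkl}=\min\{1,(1-\omega_j)+\xi_{jk}+\eta_{jl}\}$. The function $\min\{1,x\}$ is nondecreasing and subadditive on $x\ge0$, so

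$$(1-t_{jkl'})+(1-t_{jk'l})\ge1-t_{jkl}.$$

For an inner cell $c=(j,k,l)$, the other inner cells in its row and column supply $\min\{r,s\}-2$ disjoint pairs of this form. Including $c$ itself gives $\delta\ge b(1-t_c)$. Thus

$$t_c\ge1-\delta/b>0\qquad\text{for every inner cell}.\tag{13}$$

On inner cells, therefore, $E_c\le\mu_c=n^{-t_c+o(1)}\to0$. Since $\kappa(T_c,E_c)\le G(T)=O(\log n)$, the inner counts are bounded. Pass to a subsequence on which they are constant, with sum $M$.

An inner cell with $T_c=0$ contributes $E_c=o(1)$ to (2). If $T_c\ge1$, its row and column are nonempty, so $E_c\ge\mu_c/4$. That cell contributes $(T_ct_c+o(1))\log n$.

The table $T-E$ has zero row and column sums in each stratum. Its entries are consequently bounded in absolute value by

$$\rho=\sum_{c\text{ inner}}|T_c-E_c|=O(1).$$

An outer cell lies in a largest row or column, so either $T_c=E_c=0$ or $E_c\ge1/\max\{r,s\}$. By (4), the outer cells contribute $O(\rho^2)$. Hence $\gamma=\sum_{c\text{ inner}}T_ct_c$, and (13) gives

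$$M(1-\delta/b)\le\gamma\le M.\tag{14}$$

If $M=0$, then $\rho\to0$ and $G(T)\to0$. By (7) and (9), $\Delta_\alpha\le-\frac d2\log2+o(1)$, contrary to acceptance. So $M$ is a positive integer with $M\ge\gamma\ge D$. Because $D$ is not a positive integer, $M\ge m$. Now (12) and (14) give

$$\gamma\ge m\Big(1-\frac{\gamma-D}b\Big),$$

which rearranges to $\gamma\ge\beta$. This is a contradiction.

For two binary variables with no other parents, $D=\frac12-\frac\alpha4$, $b=\frac\alpha4$ and $m=1$. □

For such a pair, the exponent falls from 1/2 at α = 0 to 1/3 at α = 2, and then jumps to zero. Up to α = 2, an error is caused by a single coincidence of two rare values. Beyond that point, no coincidence is needed.

### 4.3 Analysis of whole networks

The following theorem places no bound on the in-degree or on the numbers of states.

**Theorem 3.**

1. *Let $0\le\alpha\le2$ and $\nu<1/(4+\alpha)$. Uniformly over all distributions on $N\le n^\nu$ variables, with probability tending to one, no extra arc is accepted for any parent set. In particular, no optimal structure has an extra arc.*
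2. *Let $0\le\alpha\le2$ and $\nu>1/(4+\alpha)$. There is a sequence of strictly positive distributions of $N=\lceil n^\nu\rceil$ independent binary variables for which, with probability tending to one, every optimal structure has an extra arc.*
3. *For α > 2, the conclusion of part 2 holds with $N=2$.*

*Proof.* (1) There are at most $N^{z+2}$ choices of an arc and $z$ other parents. By Theorem 2, binary pairs with $z=0$ contribute at most $N^2n^{-2/(4+\alpha)+o(1)}\to0$ to the union bound.

Every other table has $qrs\ge6$, so $a\le1/3$ and $D\ge d/6$. By (9), $B\le da\log n+d/4$. Acceptance thus requires $G(T)\ge D\log n-d/4$. By (6), its probability is at most

$$\{e(\log n)^4\}^d\,n^{-D}\le n^{-(1-\varepsilon_n)D},\qquad\varepsilon_n=\frac{6(1+4\log\log n)}{\log n}.$$

For these tables, $D\ge(z+2)/(4+\alpha)$, as follows.

- If $z=0$, then $d\ge2$ and $a\le\alpha/6$. Hence $D\ge1-\alpha/3\ge2/(4+\alpha)$.
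- If $z\ge1$, then $d\ge2^z$ and $a\le\alpha/2^{z+2}$, so $D\ge2^{z-1}-\alpha/4$. At $z=1$ this is at least $3/(4+\alpha)$, because $16-\alpha^2\ge12$. Each further increase of $z$ adds at least one.

Their total contribution is at most

$$\sum_{z\ge0}n^{-(z+2)\{(1-\varepsilon_n)/(4+\alpha)-\nu\}}\to0.$$

(2) Choose $t$ with $2/(4+\alpha)<t<\min\{1,2\nu\}$. Let each variable take state 2 with probability $n^{-(1+t)/2}$. By Chernoff's bound, with probability tending to one, all $N$ counts of state 2 are within a factor of two of $n^{(1-t)/2}$. Condition on such counts.

The sets of records in which the variables take state 2 are then independent uniform subsets of the given sizes. Two subsets of sizes $u,v$ share exactly one record with probability $(1+o(1))uv/n\asymp n^{-t}$. These events are pairwise independent, because fixing one subset does not change its probability of meeting another in exactly one record. Their expected number is of order $N^2n^{-t}\to\infty$. By Chebyshev's inequality, one occurs with probability tending to one.

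For that pair, the cell $(2,2)$ alone gives

$$G(T+a)\ge(1+\alpha/4)\,t\log n-O(1)$$

by (2). The coefficient exceeds 1/2, so the empty structure is not optimal. All arcs are extra, because the variables are independent.

(3) Give state 2 probability $n^{-2}$. Both columns are constant with probability tending to one. Then $\Delta_\alpha=(\alpha/4-1/2)\log n+O(1)$ by Theorem 1. □

Failure also occurs for fixed distributions without constant variables. Let $x_3$ be a fair bit. When $x_3=0$, set $x_1=x_2=0$, and otherwise let them be independent fair bits. This distribution is faithful to $x_1\leftarrow x_3\to x_2$. For the extra arc $x_2\to x_1$, the stratum $x_3=0$ gives $\Delta_\alpha\ge(\alpha/8-1)\log n-O(1)$ with probability tending to one. NIP-BIC is therefore inconsistent here for every α > 8. This includes the values 10 and 100 used by Ueno (2011).

### 4.4 Comparison with BDeu

Fix $q,r,s$, a number $0<\epsilon<1/(qrs)$, and $0<A_0<A_1$. Call a score *sensitive* on a table if it accepts the arc for one ESS in $[A_0,A_1]$ and rejects it for another.

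**Theorem 4.** *Among distributions whose cell probabilities are all at least ε, the largest probability of being sensitive is $O(n^{-1/2})$ for NIP-BIC and $\Omega((\log n)^{-1/2})$ for BDeu.*

*Proof.* Put $\tau=\frac d2\log n$ and $\sigma=\sqrt{(\log n)/n}$. For an inner cell $c=(j,k,l)$, let $v_c$ be the table with $+1$ at $(j,k,l)$ and $(j,1,1)$, with $-1$ at $(j,k,1)$ and $(j,1,l)$, and with zeros elsewhere.

*NIP-BIC.* Except with exponentially small probability, all counts are at least $\epsilon n/2$. Consider only such tables. For bounded $t$, (4) and (5) give $|\frac d{dt}G(T+t)|=O(\sqrt{G(T+t)/n})$. Hence

$$\sqrt{G(T+a)}=\sqrt{G(T)}+O(n^{-1/2}).$$

A sensitive table has $\Delta_\alpha=0$ for some $\alpha\in[A_0,A_1]$, so

$$|G(T)-\tau|=O(\sigma).\tag{15}$$

With the margins fixed, $G$ is convex and vanishes at $E$. Since $T-E=\sum_{c\text{ inner}}(T_c-E_c)v_c$,

$$G(T)\le\sum_{c\text{ inner}}(T_c-E_c)\,\partial_{v_c}G(T).$$

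By (4), $|T_c-E_c|=O(\sqrt{n\log n})$. Thus some inner cell has $|\partial_{v_c}G(T)|\ge C_1\sigma$, with $C_1>0$ constant. By convexity, only $O(1)$ tables on a line $T+\mathbb Zv_c$ satisfy both this inequality and (15).

For integers $1\le u\le\sqrt n$, the multinomial probabilities satisfy

$$\frac{\Pr(T+uv_c)\Pr(T-uv_c)}{\Pr(T)^2}\ge\Big(1-\frac{2u}{\epsilon n}\Big)^{4u},$$

which is bounded away from zero for large $n$. Each of these tables therefore carries a fraction $O(n^{-1/2})$ of the probability of its line. Summing over lines and over $c$ proves the first claim.

*BDeu.* If all counts are $(1+o(1))n/(qrs)$, Stirling's formula gives the log-Bayes factor of the arc as

$$G(T)-\tau+C_0+\pi(\alpha)+o(1).$$

Here $C_0$ does not depend on α, and

$$\pi(\alpha)=q\{r\log\Gamma(sa)+s\log\Gamma(ra)-rs\log\Gamma(a)-\log\Gamma(rsa)\}$$

is the change in the prior term. This function is analytic and tends to $-\infty$ as α → 0, so it is not constant on $[A_0,A_1]$. There is thus a fixed open interval $J$ such that, for large $n$, BDeu is sensitive on such tables whenever $G(T)-\tau\in J$.

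Let $Y$ be $\sqrt{qrs/n}$ times the orthogonal projection of $T$ onto the span of the $v_c$. Perturb the uniform distribution along one $v_c$, by an amount of order σ, so that $\|\mathbb EY\|^2=2\tau$. With probability $1-o(1/n)$, all counts are within $\sqrt n\log n$ of $n/(qrs)$. Taylor expansion then gives $G(T)=\|Y\|^2/2+o(1)$.

The covariance of $Y$ is $I+O(\sigma)$. For standardized sums of bounded i.i.d. vectors in fixed dimension, the normal approximation has error $O(n^{-1/2})$ on all convex sets (Bentkus, 2003). Let $J'\subset J$ be a closed interval of positive length. A spherical shell is a difference of two balls, so

$$\Pr\{\|Y\|^2/2-\tau\in J'\}=\Pr\{\sqrt{2\tau}\,Z_1+\|Z\|^2/2\in J'\}+O(\sigma),$$

where $Z$ is standard normal in $\mathbb R^d$. When the other coordinates have norm at most one, the event on the right holds for $Z_1$ in an interval near zero of length of order $\tau^{-1/2}$. Since $\sigma=o(\tau^{-1/2})$, the second claim follows. □

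Removing the prior term therefore does what Ueno intended, provided that no cell is rare.

## 5 Robust learning for any ESS

The bound (8) depends only on $n$, α and the two ends of the arc, and it is symmetric in those ends. It can therefore be subtracted arc by arc. For α > 0, define

$$S^*_\alpha(g)=S_\alpha(g)-\sum_{(x_{i'}\to x_i)\in g}B(r_i,r_{i'}).\tag{16}$$

For binary variables, the charge is $\frac\alpha4\log(1+n/\alpha)$ per arc.

**Theorem 5.** *The score (16) is decomposable and likelihood equivalent, and it has the following properties.*

1. *For every data set and ESS, adding an arc raises $S^*_\alpha$ by no more than it raises BIC. Hence it is regular, and part 1 of Theorem 3 holds for it for every ν < 1/4, simultaneously for all α > 0.*
2. *For fixed α and table size, any data-independent charge that ensures this comparison with BIC is at least $B-O(1)$.*
3. *Fix any distribution $p$, possibly with zeros, and any sequence $\alpha_n=o(n)$. With probability tending to one, simultaneously for all $0<\alpha\le\alpha_n$, every maximizer of $S^*_\alpha$ is inclusion optimal.*

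*Proof.* Decomposability is immediate. For a set $U$ of variables with $r_U$ joint states and counts $n_u$, put $\Psi(U)=\sum_uf(n_u+\alpha/r_U)$. The first term of (1) is

$$\sum_i\{\Psi(\Pi_i\cup\{x_i\})-\Psi(\Pi_i)\}.$$

A covered arc reversal preserves this sum, $k(g)$ and the skeleton. This proves likelihood equivalence.

Part 1 follows from (3), (7) and Theorem 3 with α = 0. For part 2, use the equality case of Theorem 1 with strata of nearly equal sizes. There, $\Delta_\alpha-\Delta_0=da\log n+O(1)=B+O(1)$.

For part 3, the smoothed frequencies converge to $p$ uniformly in $\alpha\le\alpha_n$, and all penalties are uniformly $o(n)$. Thus $S^*_\alpha(g)/n$ converges to $-\sum_iH_p(x_i\mid\Pi_i)$, where $H_p$ denotes conditional entropy. This limit is largest exactly when $g$ can represent $p$. With probability tending to one, every maximizer $g$ therefore represents $p$, and by part 1 all extra arcs are rejected.

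Suppose that a strictly included $g'$ also represents $p$. Chickering's sequence from $g'$ to $g$ contains at least one addition. Every structure in it represents $p$, so each added arc is extra and lowers the score. Reversals preserve the score. Hence $S^*_\alpha(g)<S^*_\alpha(g')$, a contradiction. □

Because part 3 is uniform, the ESS may be chosen after seeing the data. The same argument, with Theorem 3, shows that uncorrected NIP-BIC is asymptotically inclusion optimal for every distribution when α ≤ 2.

## 6 Numerical examples

Table 1 evaluates (3) for three $2\times2$ tables with $n=1000$.

**Table 1:** Score change $\Delta_\alpha$ from adding the arc. Accepted arcs are in bold.

| $(T_{11},T_{12},T_{21},T_{22})$ | BIC | α = 1 | α = 2 | α = 10 | α = 100 |
|---|---|---|---|---|---|
| (260, 240, 240, 260) | −2.7 | −2.7 | −2.7 | −2.7 | −2.8 |
| (980, 10, 10, 0) | −3.4 | −3.4 | −3.1 | **0.7** | **35.5** |
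| (991, 4, 4, 1) | −0.5 | **0.3** | **1.1** | **7.0** | **44.3** |

The first table is nearly uniform, and the ESS has almost no effect. The second is typical of two independent events of probability 0.01, yet α = 10 joins them. The third contains a single coincidence, which suffices for NIP-BIC with α = 1 but not for BIC. By Theorem 5, the corrected score rejects all three arcs for every ESS.

Ueno's experiments are consistent with this pattern. For his strongly skewed network with $n=500$, his Table 2 reports one extra arc in 100 trials at α = 10, and 127 at α = 100.

## 7 Conclusions

NIP-BIC is far less sensitive to the ESS than BDeu when cell probabilities are bounded below. Over all distributions, its robustness ends exactly at α = 2. Below that value, the pseudo-counts still have a cost: the worst-case error exponent for a binary pair is $2/(4+\alpha)$, and the threshold for the number of variables is $n^{1/(4+\alpha)}$. The sharp inequality behind these results also gives a correction that is valid for every ESS.

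Two tasks remain. For each table size, Theorem 2 only brackets the exponent at the finitely many α > 0 for which $D$ is a positive integer. Also, the corrected score is conservative for large α, and its rate of missing arcs in small samples has not been evaluated here.

## References

Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 66. arXiv:1904.02291.

Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *Journal of Statistical Planning and Inference*, 113.

Buntine, W. (1991). Theory refinement on Bayesian networks. *UAI*.

Chickering, D. M. (2002). Optimal structure identification with greedy search. *Journal of Machine Learning Research*, 3.

Chickering, D. M. and Meek, C. (2002). Finding optimal Bayesian networks. *UAI*. arXiv:1301.0561.

Fernandes, A. D. and Gloor, G. B. (2010). Mutual information is critically dependent on prior assumptions: would the correct estimate of mutual information please identify itself? *Bioinformatics*, 26.

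Heckerman, D., Geiger, D. and Chickering, D. M. (1995). Learning Bayesian networks: the combination of knowledge and statistical data. *Machine Learning*, 20.

Kayaalp, M. and Cooper, G. F. (2002). A Bayesian network scoring metric that is based on globally uniform parameter priors. *UAI*. arXiv:1301.0576.

Silander, T., Kontkanen, P. and Myllymäki, P. (2007). On sensitivity of the MAP Bayesian network structure to the equivalent sample size parameter. *UAI*. arXiv:1206.5293.

Silander, T., Leppä-aho, J., Jääsaari, E. and Roos, T. (2018). Quotient normalized maximum likelihood criterion for learning Bayesian network structures. *AISTATS*. arXiv:2408.14935.

Steck, H. (2008). Learning the Bayesian network structure: Dirichlet prior versus data. *UAI*.

Steck, H. and Jaakkola, T. (2002). On the Dirichlet prior and Bayesian regularization. *NIPS*.

Suzuki, J. (2017). A theoretical analysis of the BDeu scores in Bayesian network structure learning. *Behaviormetrika*, 44. arXiv:1607.04427.

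Ueno, M. (2011). Robust learning Bayesian networks for prior belief. *UAI*. arXiv:1202.3766.

Yule, G. U. (1903). Notes on the theory of association of attributes in statistics. *Biometrika*, 2.
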